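\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hp}{\widehat{\partial}}
\newcommand{\ws}{\xrightarrow{w^*}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Directional Estimates for the Value Function]
{Directional Estimates for the Value Function in Asplund Spaces:
Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
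Mao and Ye recently stated upper estimates for the directional limiting and
singular subdifferentials of a value function in Asplund spaces under a
condition called directional $V$-flatness. We show that both estimates are
false as stated, already with two parameters and one decision variable. We then
give a short proof of a corrected theorem, in which the optimality gap is
compared with the radius on which the subgradient inequality holds. It yields
the estimates under strong directional inner semicompactness of the solution
mapping, and under $V$-flatness when the value function is approximately convex.
The proof uses only the fuzzy sum rule and Ekeland's principle, and treats the
limiting and singular cases together.
\end{abstract}

\maketitle

\section{Introduction}

Let $X,Y,Z$ be Asplund spaces, let $f:X\times Y\to\R$ and $P:X\times Y\to Z$ be
locally Lipschitz, and let $\Lambda\subset Z$ be closed. We study the family of
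problems
\begin{equation}\label{eq:problem}
  \min_{y\in Y}\ f(x,y)\quad\text{s.t.}\quad P(x,y)\in\Lambda,
\end{equation}
indexed by $x\in X$. We write $\Gamma(x)$ for the feasible set, $V(x)$ for the
infimal value and $S(x)$ for the solution set of \eqref{eq:problem}.

The directional subdifferentials of Ginchev and Mordukhovich \cite{GM} and
Gfrerer \cite{Gf} collect the limits of subgradients at points that approach
$\bar x$ along a given direction $\bar u$. For $V$, one wants to bound these
sets by Lagrange multipliers of \eqref{eq:problem}. In finite dimensions, the
relevant calculus is due to Benko, Gfrerer and Outrata \cite{BGO}, and
multiplier estimates under metric subregularity to Bai and Ye \cite{BY}. In
Banach spaces, Long, Wang and Yang \cite{LWY} gave estimates in terms of
coderivatives.

Mao and Ye \cite{MY} state two multiplier theorems in Asplund spaces. The first
\cite[Theorem~3.11]{MY} assumes that along $x_k=\bar x+t_k\bar u+o(t_k)$ there
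are solutions $y_k=\bar y+t_k\bar v+o(t_k)$. The second, their main result
\cite[Theorem~3.18]{MY}, asks only that $y_k$ be feasible with optimality gap
$o(t_k)$. This is directional $V$-flatness. Both proofs pass through four
directional calculus theorems: a preimage rule, a scalarization formula for
coderivatives, a chain rule and the limiting argument of a sum rule.

Our aim was a simpler proof of the main result. However,
\emph{\cite[Theorem~3.18]{MY} is false as stated, so it cannot be proved at full
strength.} We prove the following instead.
\begin{enumerate}
\item Both of its estimates fail for a problem with $f$ polynomial, $P$ the
identity and $\Lambda$ algebraic (Example~\ref{ex:one}). No faster rate in the
flatness condition restores them (Remark~\ref{rem:rate}). The limiting estimate
fails even without constraints (Example~\ref{ex:two}).
\item The estimates are valid if the gap is $o(r_k)$, where $r_k\le t_k$ is a
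radius on which the subgradient inequality at $x_k$ holds
(Theorem~\ref{thm:main}). Here $o(r_k)$ cannot be weakened to $O(r_k)$.
\item It follows that flatness does suffice when $V$ is approximately convex,
and then no inf-compactness is needed (Corollary~\ref{cor:flat}). We also
recover \cite[Theorem~3.11]{MY} (Corollary~\ref{cor:sdic}).
\end{enumerate}

The simplification is that one multiplier rule, Theorem~\ref{thm:rule}, replaces
the four calculus theorems. We penalize the constraint with the objective still
in place, so that one application of the fuzzy sum rule produces a subgradient
of the Lagrangian. A second application separates its terms and fixes the
multiplier. Coderivatives and normal cones to graphs or epigraphs are never
needed, and the singular estimate is the case of a zero objective. The individual
devices are known, and we credit them in Remark~\ref{rem:credit}.

Section~2 contains the definitions and the multiplier rule. Section~3 contains
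the counterexamples and the estimates for $V$.

\section*{Notation}
We put $W:=X\times Y$ and $G:=P^{-1}(\Lambda)$, so that $G$ is the closed graph
of $\Gamma$. Products carry the sum norm. The closed ball with center $e$ and
radius $r$ is $B(e,r)$, the indicator function of a set $A$ is $\delta_A$, and
$\ws$ denotes weak$^*$ convergence. All $o(\cdot)$ terms refer to the norm.

\section{Preliminaries}

\subsection{Directional subdifferentials and normal cones}

Our definitions agree with those of \cite{MY}. Let $\varphi$ be an
extended-real-valued function on a Banach space $E$. If $\varphi(e)$ is finite
and $\varepsilon\ge0$, set
\[
 \hp_\varepsilon\varphi(e):=\Big\{e^*\in E^*\ \Big|\
 \liminf_{e'\to e}
 \frac{\varphi(e')-\varphi(e)-\langle e^*,e'-e\rangle}{\|e'-e\|}
 \ge-\varepsilon\Big\},\qquad \hp:=\hp_0 .
\]

\begin{definition}\label{def:sub}
Let $\varphi(\bar e)$ be finite and $d\in E$. Consider sequences
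$t_k\downarrow0$, $\varepsilon_k\downarrow0$, $\alpha_k>0$ and
\begin{equation}\label{eq:gen}
 e_k=\bar e+t_kd+o(t_k),\quad \varphi(e_k)\to\varphi(\bar e),\quad
 e_k^*\in\alpha_k\hp_{\varepsilon_k}\varphi(e_k),\quad e_k^*\ws e^*.
\end{equation}
The limits $e^*$ obtained with $\alpha_k\equiv1$ form the \emph{directional
limiting subdifferential} $\partial\varphi(\bar e;d)$. Those obtained with
$\alpha_k\downarrow0$ form the \emph{directional singular subdifferential}
$\partial^\infty\varphi(\bar e;d)$. The \emph{directional normal cone} to $A$ at
$\bar e\in A$ is $N(\bar e;A;d):=\partial\delta_A(\bar e;d)$.
\end{definition}

A \emph{directional neighborhood} of $\bar e$ in the direction $d$ is a set
\[
 \bar e+\big\{e\in B(0,\varepsilon)\ \big|\
 \big\|\,\|d\|e-\|e\|d\,\big\|\le\delta\|e\|\|d\|\big\},
 \qquad\varepsilon,\delta>0 .
\]
Every such set $\mathcal V$ has the following property:
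\begin{equation}\label{eq:ball}
 \begin{gathered}
 \text{if } e_k=\bar e+t_kd+o(t_k)\text{ and }r_k=o(t_k),\\
 \text{then }B(e_k,r_k)\subset\mathcal V\text{ for all large }k .
 \end{gathered}
\end{equation}
Indeed, $\mathcal V$ is a ball if $d=0$. If $d\ne0$, the defining inequality is
positively homogeneous in $e$ and strict at $e=d$.

The next definition collects the assumptions that \cite{MY} places on the
constraint.

\begin{definition}\label{def:qual}
A pair $(\bar w,h)\in G\times W$ is \emph{qualified} if the following hold.
\begin{itemize}
\item[(Q1)] \emph{Hadamard directional differentiability.} The limit
\[
 P'_H(\bar w;h):=\lim_{t\downarrow0,\ h'\to h}
 \frac{P(\bar w+th')-P(\bar w)}{t}
\]
exists.
\item[(Q2)] \emph{Weak$^*$ strict Lipschitz property.} For all $e\in W$,
$c_k\to\bar w$, $s_k\downarrow0$ and $z_k^*\ws0$ in $Z^*$,
\[
 \Big\langle z_k^*,\frac{P(c_k+s_ke)-P(c_k)}{s_k}\Big\rangle\to0 .
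\]
\item[(Q3)] \emph{Directional metric subregularity.} There is $\kappa>0$ such
that $\dist(w,G)\le\kappa\dist(P(w),\Lambda)$ for all $w$ in a directional
neighborhood of $\bar w$ in the direction $h$.
\end{itemize}
\end{definition}

\subsection{Variational tools}

Finite products of Asplund spaces are Asplund, and a bounded sequence in the
dual of an Asplund space has a weak$^*$ convergent subsequence; see
\cite[Section~2.2]{Mo}. Apart from this, we quote two results.

\begin{proposition}[Fuzzy sum rule {\cite{Fa}, \cite[Theorem~2.33]{Mo}}]
\label{prop:fuzzy}
Let $\varphi_1,\dots,\varphi_n$ be lower semicontinuous functions from an
Asplund space to $\R\cup\{\infty\}$, all finite at $e$, and all but at most one
Lipschitz near $e$. Let $\varepsilon\ge0$, $\gamma>0$ and
$e^*\in\hp_\varepsilon(\sum_i\varphi_i)(e)$. Then there are $e_i\in B(e,\gamma)$
and $e_i^*\in\hp\varphi_i(e_i)$ with
$\|e^*-\sum_ie_i^*\|\le\varepsilon+\gamma$.
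\end{proposition}

The cited statement is the case $n=2$, and the general case follows by
induction.

\begin{proposition}[Ekeland's principle \cite{Ek}]\label{prop:ekeland}
Let $\varphi$ be a continuous real function on a closed subset $A$ of a Banach
space. Let $\rho,\lambda>0$, and let $e\in A$ satisfy
$\varphi(e)\le\inf_A\varphi+\rho\lambda$. Then some
$\tilde e\in A\cap B(e,\lambda)$ minimizes $\varphi+\rho\|\cdot-\tilde e\|$ over
$A$.
\end{proposition}

\subsection{A directional multiplier rule}

\begin{theorem}\label{thm:rule}
Let $(\bar w,h)$ be qualified and let $g:W\to\R$ be locally Lipschitz. Let
$t_k\downarrow0$, $0\le\rho_k\to0$ and $w_k^*\ws w^*$. Suppose that
$w_k=\bar w+t_kh+o(t_k)$ is a local minimizer over $G$ of
\[
 \psi_k:=g-\langle w_k^*,\cdot\rangle+\rho_k\|\cdot-w_k\| .
\]
Then there is $z^*\in N(P(\bar w);\Lambda;P'_H(\bar w;h))$ such that
\[
 w^*\in\partial g(\bar w;h)+\partial\langle z^*,P\rangle(\bar w;h).
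\]
\end{theorem}

\begin{proof}
We take $k$ large and pass to subsequences without relabeling.

\emph{Step 1: exact penalty.} Since $(w_k^*)$ is bounded, the $\psi_k$ have a
common Lipschitz constant $L$ near $\bar w$. If $w$ is close enough to $w_k$,
then every $w'\in G$ with $\|w'-w\|\le\|w_k-w\|$ satisfies
$\psi_k(w_k)\le\psi_k(w')\le\psi_k(w)+L\|w-w'\|$. Take the infimum over $w'$ and
use (Q3), which applies near $w_k$ by \eqref{eq:ball}. This gives
\[
 \psi_k(w_k)\le\psi_k(w)+L\kappa\|P(w)-z\|
 \qquad\text{for $w$ near $w_k$ and all $z\in\Lambda$}.
\]
Hence, with $H(w,z):=g(w)+L\kappa\|P(w)-z\|$,
\[
 (w_k^*,0)\in\hp_{\rho_k}(H+\delta_{W\times\Lambda})(w_k,P(w_k)).
\]

\emph{Step 2: the multiplier.} Proposition~\ref{prop:fuzzy} with $\gamma=t_k^2$
gives $(a_k^*,-b_k^*)\in\hp H(a_k,b_k)$ and $z_k^*\in\hp\delta_\Lambda(z_k)$
such that
\[
 \|a_k-w_k\|\le t_k^2,\quad\|z_k-P(w_k)\|\le t_k^2,\quad
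 \|a_k^*-w_k^*\|+\|b_k^*-z_k^*\|\to0 .
\]
As $H$ is $L\kappa$-Lipschitz in $z$, we have $\|b_k^*\|\le L\kappa$. We may thus
assume $b_k^*\ws z^*$, and then $z_k^*\ws z^*$. By (Q1),
$z_k=P(\bar w)+t_kP'_H(\bar w;h)+o(t_k)$, so
$z^*\in N(P(\bar w);\Lambda;P'_H(\bar w;h))$.

In the subgradient inequality for $H$ at $(a_k,b_k)$, substitute
$z=b_k+P(w)-P(a_k)$. The penalty term is then constant, and
$\|z-b_k\|=O(\|w-a_k\|)$. What remains is
\[
 g(w)-g(a_k)\ge\langle a_k^*,w-a_k\rangle
 -\langle b_k^*,P(w)-P(a_k)\rangle-o(\|w-a_k\|),
\]
that is,
\begin{equation}\label{eq:lagr}
 a_k^*\in\hp\big(g+\langle z^*,P\rangle+\langle b_k^*-z^*,P\rangle\big)(a_k).
\end{equation}

\emph{Step 3: the limit.} Apply Proposition~\ref{prop:fuzzy} to \eqref{eq:lagr}
with $\gamma=t_k^2$. We obtain points $p_k,q_k,c_k$, each of the form
$\bar w+t_kh+o(t_k)$, and
\[
 p_k^*\in\hp g(p_k),\quad q_k^*\in\hp\langle z^*,P\rangle(q_k),\quad
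 c_k^*\in\hp\langle b_k^*-z^*,P\rangle(c_k)
\]
with $p_k^*+q_k^*+c_k^*\ws w^*$. Given $e\in W$, the definition of $\hp$ lets us
choose $s_k\downarrow0$ with
\[
 \langle c_k^*,e\rangle\le
 \Big\langle b_k^*-z^*,\frac{P(c_k+s_ke)-P(c_k)}{s_k}\Big\rangle+\frac1k .
\]
The right side tends to $0$ by (Q2). The same applies to $-e$, so $c_k^*\ws0$.
Since $g$ is Lipschitz near $\bar w$, the sequence $(p_k^*)$ is bounded, and we
may assume $p_k^*\ws p^*$. Then $q_k^*\ws w^*-p^*$. By
Definition~\ref{def:sub}, $p^*\in\partial g(\bar w;h)$ and
$w^*-p^*\in\partial\langle z^*,P\rangle(\bar w;h)$.
\end{proof}

\begin{remark}\label{rem:credit}
Step 1 is Clarke's exact penalty argument \cite[Proposition~2.4.3]{Cl}. Its
combination with directional subregularity and the tolerance $t_k^2$ appears in
\cite[Theorem~2.6]{MY}, which extends \cite[Theorem~3.1]{BGO}. The substitution
in Step 2 is also used, for normals to a graph, in \cite[Lemma~3.4]{MY2}. The
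treatment of $c_k^*$ in Step 3 is the idea behind the scalarization theorem
\cite[Lemma~3.27, Theorem~3.28]{Mo}, whose directional form is
\cite[Theorem~2.8]{MY}. A rule of the same shape at a single local minimizer is
stated in \cite[Theorem~3.8]{MY2}; see also \cite[Theorem~7]{Gf}.
\end{remark}

\section{Subdifferentials of the Value Function}

Fix $\bar x$ with $V(\bar x)$ finite, and fix $\bar u\in X$. For a qualified
pair $(\bar w,h)$ and $\alpha\in\{0,1\}$, define
\[
 \cE_\alpha(\bar w;h):=\left\{x^*\in X^*\ \middle|\
 \begin{aligned}
 &(x^*,0)\in\partial(\alpha f)(\bar w;h)
   +\partial\langle z^*,P\rangle(\bar w;h)\\
 &\text{for some }z^*\in N(P(\bar w);\Lambda;P'_H(\bar w;h))
 \end{aligned}\right\}.
\]
For $\alpha=0$ the first summand is $\{0\}$. Given
$\cA\subset S(\bar x)\times Y$, the estimates in question are
\begin{equation}\label{eq:est}
 \begin{aligned}
 \partial V(\bar x;\bar u)&\subset
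 \bigcup_{(\bar y,\bar v)\in\cA}\cE_1\big((\bar x,\bar y);(\bar u,\bar v)\big),\\
 \partial^\infty V(\bar x;\bar u)&\subset
 \bigcup_{(\bar y,\bar v)\in\cA}\cE_0\big((\bar x,\bar y);(\bar u,\bar v)\big).
 \end{aligned}
\end{equation}

\subsection{Counterexamples under Directional Flatness}

We recall three notions from \cite{MY}. The set $S(\bar x;\bar u)$ consists of
the points of $S(\bar x)$ that are limits of solutions $y_k\in S(x_k)$ with
$x_k=\bar x+t_k\bar u+o(t_k)$ and $t_k\downarrow0$. The function $V$ is
\emph{directionally restricted inf-compact} if there are a compact set
$\Omega\subset Y$ and $\varepsilon>0$ such that $S(x)\cap\Omega\ne\emptyset$ for
all $x$ with $V(x)<V(\bar x)+\varepsilon$ in some directional neighborhood of
$\bar x$ in the direction $\bar u$. The third notion is the following.

\begin{definition}[{\cite[Definition~3.14]{MY}}]\label{def:flat}
\emph{Directional $V$-flatness} holds if, for all $t_k\downarrow0$ and
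$x_k=\bar x+t_k\bar u+o(t_k)$, there are $\bar y\in S(\bar x;\bar u)$,
$\bar v\in Y$ and $y_k\in\Gamma(x_k)$ with $y_k=\bar y+t_k\bar v+o(t_k)$ whose
gaps
\[
 \eta_k:=f(x_k,y_k)-V(x_k)
\]
satisfy $\liminf_k\eta_k/t_k=0$.
\end{definition}

The assertion of \cite[Theorem~3.18]{MY} is as follows. Assume directional
$V$-flatness and directional restricted inf-compactness, and let $\cA$ be the
set of pairs $(\bar y,\bar v)$ produced by flatness with $\bar y\in\Omega$. If
$((\bar x,\bar y),(\bar u,\bar v))$ is qualified for each of them, then
\eqref{eq:est} holds.

In both examples below, $X=\R^2$, $Y=\R$, $x=(\xi,\zeta)$, $\bar x=0$ and
$\bar u=(1,0)$. In both, $S(\bar x)=\{0\}$ and the failure occurs even for
$\cA=\{0\}\times Y$. It therefore does not matter how the pairs are selected.

\begin{example}[Both estimates fail]\label{ex:one}
Let $Z=\R^3$, let $P$ be the identity, and let
\[
 f(x,y)=-y^4,\qquad
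 \Lambda=(\R^2\times\{0\})\cup\{(s^2,0,s)\mid s\in\R\}.
\]
Thus $\Lambda$ is the union of a plane and a parabola. On the ray
$R=\{(\xi,0)\mid\xi>0\}$ we have $S(x)=\{\pm\sqrt\xi\}$ and $V(x)=-\xi^2$. Off
$R$ we have $\Gamma(x)=S(x)=\{0\}$ and $V(x)=0$.

\emph{The hypotheses hold.} We have $S(0;\bar u)=\{0\}$, and inf-compactness
holds with $\Omega=[-1,1]$. Flatness holds with $y_k=\bar y=\bar v=0$, since then
$0\le\eta_k\le\|x_k\|^2=O(t_k^2)$. Every pair $(0,h)$ is qualified because $P$ is
the identity.

\emph{The right sides of \eqref{eq:est} lie in $\{0\}$.} Let $h=(1,0,v)$ with
$v\in\R$. A point $t_kh+o(t_k)$ has $\xi\sim t_k$ and $y^2=O(t_k^2)$, so for large
$k$ it is off the parabola. Near such a point $\Lambda$ coincides with the plane,
whence $N(0;\Lambda;h)\subset\{(0,0)\}\times\R$. Also $\partial f(0;h)=\{0\}$ and
$\partial\langle z^*,P\rangle(0;h)=\{z^*\}$. Therefore
$\cE_\alpha(0;h)\subset\{0\}$ for $\alpha=0,1$.

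\emph{The left sides contain a line.} Let $t>0$. At $(t,0)$ the function $V$ has
derivative $-2t$ along $R$, and it jumps up by $t^2$ on leaving $R$. So
$(-2t,b)\in\hp V(t,0)$ for every $b\in\R$. Letting $t\downarrow0$ in $(-2t,b)$
and in $t\,(-2t,b/t)$ gives
\[
 \{0\}\times\R\subset\partial V(0;\bar u)\cap\partial^\infty V(0;\bar u).
\]
\end{example}

\begin{remark}\label{rem:rate}
No positive bound on $\eta_k$ in terms of $t_k$ alone can replace flatness. Let
$\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$. In
Example~\ref{ex:one}, replace $y^4$ by the even $C^1$ function
\[
 \theta(y)=\int_0^{|y|}\!\!\int_0^s\omega(r^2/2)\,dr\,ds .
\]
For $0<y\le1$ we have $0<\theta(y)\le\omega(y^2/2)$ and
$0<\theta'(y)\le y\,\omega(y^2/2)$. The first bound gives $\eta_k\le\omega(t_k)$
for large $k$. The second shows that the derivative of $V$ along $R$ still tends
to $0$. Both estimates fail as before.
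\end{remark}

The value function in Example~\ref{ex:one} is lower semicontinuous but not
continuous. The limiting estimate also fails when $V$ is Lipschitz and concave
on a directional neighborhood.

\begin{example}[No constraints]\label{ex:two}
Let $Z=\Lambda=\R$, $P=0$ and
\[
 f(x,y)=\min\big\{y^2,\ |\xi-y^2|-|\zeta|\big\}.
\]
For $\xi\ge0$ we have $V(x)=-|\zeta|$, attained at $y=\sqrt\xi$. Since
$f(0,y)=y^2$, we get $S(0)=S(0;\bar u)=\{0\}$. Inf-compactness holds with
$\Omega=[-1,1]$, and all pairs are qualified.

Let $h=(1,0,v)$. At a point $t_kh+o(t_k)$, the first entry of the minimum is
$O(t_k^2)$ and the second is $t_k+o(t_k)$. So $f=y^2$ near this point for large
$k$. It follows that flatness holds with $y_k=0$ and $\eta_k=|\zeta_k|=o(t_k)$,
and that $\cE_1(0;h)=\{0\}$ for every $v$. However,
$\partial V(0;\bar u)=\{(0,1),(0,-1)\}$.
\end{example}

\begin{remark}\label{rem:gap}
The proof of \cite[Theorem~3.18]{MY} treats $(x_k,y_k)$ as an $\eta_k$-minimizer
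over $G$ of $f(x,y)-\langle x_k^*,x-x_k\rangle+\varepsilon_k\|x-x_k\|$. This is
justified only for $x$ in a ball on which the subgradient inequality for $x_k^*$
holds. The variational principle is then used with displacement
$\sqrt{t_k\eta_k}$, which may exceed the radius of that ball. In
Example~\ref{ex:two} with $x_k=(t_k,t_k^2)$, the radius is of order $t_k^2$,
while $\sqrt{t_k\eta_k}=t_k^{3/2}$.
\end{remark}

\subsection{Upper Estimates for the Directional Subdifferentials}

We keep the idea of \cite{MY} of applying a variational principle to nearly
optimal points, but we apply it inside that ball.

\begin{theorem}\label{thm:main}
Let $(\bar w,h)$ be qualified. Let $t_k\downarrow0$, and let
$w_k=(x_k,y_k)\in G$ satisfy $w_k=\bar w+t_kh+o(t_k)$, with $V(x_k)$ finite and
gap $\eta_k=f(w_k)-V(x_k)$. Let $x_k^*\ws x^*$ and
$0<\alpha_k\to\alpha\in\{0,1\}$. Suppose that there are $r_k\in(0,t_k]$ and
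$\sigma_k\to0$ such that
\begin{gather}
 \alpha_k\big(V(x)-V(x_k)\big)\ge\langle x_k^*,x-x_k\rangle-\sigma_kr_k
 \quad\text{for all }x\in B(x_k,r_k),\label{eq:radius}\\
 \alpha_k\eta_k=o(r_k).\label{eq:gap}
\end{gather}
Then $x^*\in\cE_\alpha(\bar w;h)$.
\end{theorem}

\begin{proof}
Let $\ell$ be a Lipschitz constant of $f$ near $\bar w$. Put
$\varphi_k(x,y):=\alpha f(x,y)-\langle x_k^*,x\rangle$ and
$G_k:=G\cap B(w_k,r_k)$. For $w=(x,y)\in G_k$ we have
$f(w)-f(w_k)\ge V(x)-V(x_k)-\eta_k$. So for large $k$, \eqref{eq:radius} gives
\[
 \varphi_k(w)-\varphi_k(w_k)\ge
 -\sigma_kr_k-\alpha_k\eta_k-|\alpha-\alpha_k|\ell r_k .
\]
By \eqref{eq:gap}, the right side is at least $-\rho_k^2r_k$ for some
$\rho_k\in(0,1)$ with $\rho_k\to0$. Proposition~\ref{prop:ekeland} yields
$\tilde w_k\in G_k$ with $\|\tilde w_k-w_k\|\le\rho_kr_k$ that minimizes
$\varphi_k+\rho_k\|\cdot-\tilde w_k\|$ over $G_k$. Since $\rho_k<1$, it is a local
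minimizer over $G$. Since $r_k\le t_k$, we have $\tilde w_k=\bar w+t_kh+o(t_k)$.
Now apply Theorem~\ref{thm:rule} at $\tilde w_k$ with $g=\alpha f$ and
$w_k^*=(x_k^*,0)$.
\end{proof}

Condition \eqref{eq:gap} cannot be weakened to $\alpha_k\eta_k=O(r_k)$. In
Example~\ref{ex:two}, take $x_k=(t_k,t_k^2)$, $y_k=0$, $x_k^*=(0,-1)$,
$\alpha_k=1$ and $r_k=t_k^2$. Then \eqref{eq:radius} holds with $\sigma_k=0$, and
$\eta_k=r_k$, but the conclusion fails.

To deduce \eqref{eq:est}, we need either a zero gap or control of the radius.

\begin{definition}\label{def:A}
A set $\cA\subset S(\bar x)\times Y$ is \emph{flat} if, for all $t_k\downarrow0$
and $x_k=\bar x+t_k\bar u+o(t_k)$, there are $(\bar y,\bar v)\in\cA$ and, along a
subsequence, $y_k\in\Gamma(x_k)$ with $y_k=\bar y+t_k\bar v+o(t_k)$ and
$\eta_k=o(t_k)$. It is \emph{exact} if these choices can always be made with
$\eta_k=0$.

The function $V$ is \emph{approximately convex at $\bar x$ in the direction
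$\bar u$} if, for each $\beta>0$, there is a directional neighborhood on which
$V>-\infty$ and on each of whose segments $[x,x']$
\begin{equation}\label{eq:ac}
 V(sx+(1-s)x')\le sV(x)+(1-s)V(x')+\beta s(1-s)\|x-x'\|,\quad 0<s<1 .
\end{equation}
\end{definition}

Under Definition~\ref{def:flat}, the set of pairs produced by flatness is flat.
The second notion is a directional form of the approximate convexity of Ngai,
Luc and Th\'era \cite{NLT}. It holds, for example, if near $\bar x$ the function
$V$ is the sum of a proper convex function and a $C^1$ function.

\begin{corollary}\label{cor:flat}
Let $\cA\subset S(\bar x)\times Y$, and let $((\bar x,\bar y),(\bar u,\bar v))$
be qualified for every $(\bar y,\bar v)\in\cA$. Then both estimates
\eqref{eq:est} hold in each of the following cases:
\begin{itemize}
\item[\rm(i)] $\cA$ is exact;
\item[\rm(ii)] $\cA$ is flat and $V$ is approximately convex at $\bar x$ in the
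direction $\bar u$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $x^*$ belong to $\partial V(\bar x;\bar u)$ or
$\partial^\infty V(\bar x;\bar u)$, with sequences
$t_k,\varepsilon_k,\alpha_k,x_k,x_k^*$ as in \eqref{eq:gen}. Pass to a
subsequence and take $(\bar y,\bar v)$ and $y_k$ from Definition~\ref{def:A}. By
Theorem~\ref{thm:main}, it is enough to check \eqref{eq:radius} and
\eqref{eq:gap} for large $k$.

(i) By the definition of $\hp_{\varepsilon_k}$, \eqref{eq:radius} holds with
$\sigma_k=\alpha_k(\varepsilon_k+1/k)$ once $r_k$ is small enough. Condition
\eqref{eq:gap} holds because $\eta_k=0$.

(ii) Put $r_k:=\sqrt{t_k\eta_k}+t_k^2$. Then $r_k=o(t_k)$ and $\eta_k=o(r_k)$,
which gives \eqref{eq:gap}. By \eqref{eq:ball}, there are $\beta_k\to0$ such that
\eqref{eq:ac} holds on $B(x_k,r_k)$ with $\beta=\beta_k$. Take $x'=x_k$ there,
subtract $V(x_k)$, divide by $s$ and let $s\downarrow0$. Since
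$x_k^*/\alpha_k\in\hp_{\varepsilon_k}V(x_k)$, we get
\[
 \langle x_k^*/\alpha_k,x-x_k\rangle\le
 V(x)-V(x_k)+(\varepsilon_k+\beta_k)\|x-x_k\|,\qquad x\in B(x_k,r_k).
\]
So \eqref{eq:radius} holds with $\sigma_k=\alpha_k(\varepsilon_k+\beta_k)$.
\end{proof}

Case (ii) is the conclusion of \cite[Theorem~3.18]{MY}, with approximate
convexity in place of inf-compactness. If the points $\bar y$ supplied by
flatness lie in $\Omega$, as the proof in \cite{MY} takes them to, then the
unions are the same as there. Example~\ref{ex:two} shows that concavity cannot
play the role of convexity. Case (i) contains \cite[Theorem~3.11]{MY}, which we
now state.

\begin{corollary}\label{cor:sdic}
Let $\bar y\in S(\bar x)$, $\bar w=(\bar x,\bar y)$ and $h=(\bar u,\bar v)$, and
let $(\bar w,h)$ be qualified. Suppose that for all $t_k\downarrow0$ and
$x_k=\bar x+t_k\bar u+o(t_k)$ there are, along a subsequence, $y_k\in S(x_k)$
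with $y_k=\bar y+t_k\bar v+o(t_k)$. Then
\[
 \partial V(\bar x;\bar u)\subset\cE_1(\bar w;h),\qquad
 \partial^\infty V(\bar x;\bar u)\subset\cE_0(\bar w;h).
\]
Moreover, $\bar v$ is a critical direction: $P'_H(\bar w;h)$ lies in the
contingent cone to $\Lambda$ at $P(\bar w)$, and the lower and upper Dini
derivatives satisfy
\[
 f'_-(\bar w;h)\le V'_+(\bar x;\bar u),\qquad
 V'_-(\bar x;\bar u)\le f'_+(\bar w;h).
\]
\end{corollary}

\begin{proof}
The inclusions are Corollary~\ref{cor:flat}(i) with $\cA=\{(\bar y,\bar v)\}$.
For the rest, apply the hypothesis to $x_k=\bar x+t_k\bar u$. By (Q1),
$P(x_k,y_k)=P(\bar w)+t_kP'_H(\bar w;h)+o(t_k)$, and this point is in $\Lambda$.
This proves the tangency. Since $f$ is locally Lipschitz, the quotients
\[
 \frac{V(\bar x+t_k\bar u)-V(\bar x)}{t_k}
 =\frac{f(x_k,y_k)-f(\bar w)}{t_k}
 =\frac{f(\bar w+t_kh)-f(\bar w)}{t_k}+o(1)
\]
are bounded. Any cluster point lies both between $V'_-(\bar x;\bar u)$ and
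$V'_+(\bar x;\bar u)$ and between $f'_-(\bar w;h)$ and $f'_+(\bar w;h)$.
\end{proof}

\begin{remark}
The hypothesis on $S$ in Corollary~\ref{cor:sdic} is strong directional inner
semicompactness as it is used in the proof of \cite[Theorem~3.11]{MY}. The
wording of \cite[Definition~3.5]{MY} exempts sequences with $S(x_k)=\emptyset$,
but existence of solutions is needed. Take $X=Y=\R$, no constraints,
$f(x,y)=-x\arctan y$, $\bar w=0$ and $\bar u=1$. Then $S(x)=\emptyset$ for $x>0$
and $\partial V(0;1)=\{-\pi/2\}$, whereas $\cE_1(0;h)=\{0\}$ for all $h$.
\end{remark}

\begin{remark}
One can also keep directional restricted inf-compactness, drop flatness, and use
other directions. For a sequence \eqref{eq:gen} for $V$, choose
$y_k\in S(x_k)\cap\Omega$. Along a subsequence $y_k\to\bar y\in\Omega$, and
$\bar y\in S(\bar x;\bar u)$ because $G$ is closed and $V(x_k)\to V(\bar x)$. Put
$w_k=(x_k,y_k)$ and $\bar w=(\bar x,\bar y)$. The gaps vanish, so
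Theorem~\ref{thm:main} applies as in Corollary~\ref{cor:flat}(i) at any scale
$\tau_k\downarrow0$ for which $(w_k-\bar w)/\tau_k$ has a limit $h$ with
$(\bar w,h)$ qualified.

The choice $\tau_k=(t_k+\|w_k-\bar w\|)^{1/2}$ gives $h=0$, and hence a
nondirectional multiplier estimate. If $\dim Y<\infty$, then along a subsequence
either $\tau_k=t_k$ gives $h=(\bar u,v)$, or $\tau_k=\|y_k-\bar y\|$ gives
$h=(0,v)$ with $\|v\|=1$. This alternative is familiar from the
finite-dimensional theory \cite{BGO,BY}. In Example~\ref{ex:one}, the missing
subgradients come from the direction $h=(0,0,1)$ tangent to the parabola, for
which $\cE_0(0;h)=\cE_1(0;h)=\R^2$. Flatness does not allow such directions to be
discarded.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BY} K. Bai and J. J. Ye,
\emph{Directional subdifferential of the value function}, arXiv:2211.12597.

\bibitem{BGO} M. Benko, H. Gfrerer and J. V. Outrata,
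\emph{Calculus for directional limiting normal cones and subdifferentials},
Set-Valued Var. Anal. 27 (2019), 713--745.

\bibitem{Cl} F. H. Clarke,
\emph{Optimization and Nonsmooth Analysis}, Wiley, New York, 1983.

\bibitem{Ek} I. Ekeland, \emph{On the variational principle},
J. Math. Anal. Appl. 47 (1974), 324--353.

\bibitem{Fa} M. Fabian,
\emph{Subdifferentiability and trustworthiness in the light of a new variational
principle of Borwein and Preiss}, Acta Univ. Carolin. Math. Phys. 30 (1989),
51--56.

\bibitem{Gf} H. Gfrerer,
\emph{On directional metric regularity, subregularity and optimality conditions
for nonsmooth mathematical programs}, Set-Valued Var. Anal. 21 (2013), 151--176.

\bibitem{GM} I. Ginchev and B. S. Mordukhovich,
\emph{On directionally dependent subdifferentials},
C. R. Acad. Bulgare Sci. 64 (2011), 497--508.

\bibitem{LWY} P. Long, B. Wang and X. Yang,
\emph{Calculus of directional subdifferentials and coderivatives in Banach
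spaces}, Positivity 21 (2017), 223--254.

\bibitem{MY} W. Mao and J. J. Ye,
\emph{Directional subdifferentials of the value function in Asplund spaces},
arXiv:2608.20241 (2026).

\bibitem{MY2} W. Mao and J. J. Ye,
\emph{Directional optimality conditions for optimization problems in Asplund
spaces}, arXiv:2608.26328 (2026).

\bibitem{Mo} B. S. Mordukhovich,
\emph{Variational Analysis and Generalized Differentiation I: Basic Theory},
Springer, Berlin, 2006.

\bibitem{NLT} H. V. Ngai, D. T. Luc and M. Th\'era,
\emph{Approximate convex functions}, J. Nonlinear Convex Anal. 1 (2000),
155--176.

\end{thebibliography}

\end{document}
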